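\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\theoremstyle{definition}
\newtheorem{defi}[theo]{Definition}

\newcommand{\Rb}{\mathbb R}
\newcommand{\Eb}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\Ac}{\mathcal A}
\newcommand{\Bc}{\mathcal B}
\newcommand{\Fc}{\mathcal F}
\newcommand{\Gc}{\mathcal G}
\newcommand{\Tc}{\mathcal T}
\newcommand{\Xc}{\mathcal X}
\newcommand{\Yc}{\mathcal Y}
\newcommand{\Zc}{\mathcal Z}
\newcommand{\op}{\mathrm{op}}

\begin{document}

\title[How tight can a von Neumann inequality for tensors be?]
{How tight can a von Neumann inequality for tensors be?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For matrices, von Neumann's inequality gives the exact maximum of a scalar product over all orthogonal changes of basis. We study how closely this maximum can be bounded for real $n\times\cdots\times n$ tensors of fixed order $D\ge 3$, when any orthogonally invariant vector may serve as the singular spectrum. If the norm of the spectrum is at most a fixed multiple $\kappa\ge 3D$ of the Frobenius norm, the best possible worst-case factor is of order $n^{D/2-1}$. It is attained by min-max singular values related to the slice rank, whereas each higher order singular spectrum loses at least $n^{(D-1)/2}$. Without the norm restriction, the same order holds up to a power of $\log n$. Taking the best of $\exp(n^D/200)$ norm-preserving spectra does not beat it either.
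\end{abstract}

\maketitle

\section{Introduction}
This paper asks how much von Neumann's inequality for tensors can gain from a better definition of the singular values. For two real matrices $X$ and $Y$ of the same size, the classical result \cite{vN} can be written
\[
\max_{U_1,U_2\ \text{orthogonal}}\langle X,U_1YU_2^t\rangle=\langle\sigma(X),\sigma(Y)\rangle .
\]
For two real $n\times\cdots\times n$ tensors of order $D$, the left-hand side becomes
\begin{equation}\label{defM}
M(\Xc,\Yc)=\max_{U_1,\ldots,U_D\ \text{orthogonal}}\langle \Xc,\Yc\times_1U_1\cdots\times_DU_D\rangle .
\end{equation}
Chr\'etien and Wei \cite{CW} proved that $M(\Xc,\Yc)\le\langle\sigma^{(d)}(\Xc),\sigma^{(d)}(\Yc)\rangle$ for each mode $d$, where $\sigma^{(d)}$ is the higher order singular spectrum of \cite{DDV}, and they studied the equality case. As they point out, a definition of the singular values has to be chosen first. Many others have been proposed; see for instance \cite{Lim,Derksen,Ribot}.

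We consider all orthogonally invariant definitions for which the inequality holds, and we measure each one by the worst ratio between its bound and $M$. For fixed $D\ge3$, Theorem \ref{upper} provides a definition whose ratio is $O(n^{D/2-1})$. This is smaller than the ratio of each $\sigma^{(d)}$ by a factor of order at least $\sqrt n$. Theorem \ref{lower} shows that this order is optimal among spectra bounded by a constant times the Frobenius norm, and optimal up to a power of $\log n$ among all spectra. Since \cite{CW} provides $D$ norm-preserving spectra at once, one may also take the best of several bounds. Theorem \ref{family} shows that the optimal order is again $n^{D/2-1}$ for any number of norm-preserving spectra between $n^{4D}$ and $\exp(n^D/200)$.

The closest earlier results that we know are of two kinds. When $\Yc$ has rank one, Theorem \ref{upper} reduces, up to constants, to the known comparison between the spectral norm of a tensor and those of its matricizations \cite{Hu,WDFS}. For a general group, $M$ is the max filtering map of \cite{CIMP}. Mixon and Qaddura \cite{MQ} characterize the compact groups for which it is exactly a positive definite kernel, and \cite{BDMQV} studies Hilbertian approximations of the distance between orbits. Our question is the multiplicative approximation of $M$ itself by a positive definite kernel.

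Several ideas in the proofs are borrowed. The lower bounds exploit the scarcity of invariant functions of low degree, as Khot and Naor \cite{KN} did for quotients of the discrete cube; low degree tensor invariants are put to statistical use in \cite{KMW}. The upper bound uses the truncation method of Haagerup and Musat \cite{HM}. The difficulty is to apply it to all modes at once without a logarithmic loss. We do so by a splitting lemma, whose main estimate is a relative of the operator form of weak monotonicity due to Lin, Kim and Hsieh \cite{LKH}.

\section{Main facts about tensors and their spectra}
Throughout, $D\ge3$, $n\ge2$, $N=n^D$, and $V=\Rb^{n\times\cdots\times n}$ is the space of tensors of order $D$. The positive constants $c_D$ and $C_D$ depend only on $D$ and may change from line to line.

\subsection{Notation and basic operations}
We write $\|\cdot\|$ for Frobenius and Hilbert norms, and $\|\cdot\|_\op$ for the operator norm. The mode-$d$ matricization $\Xc_{(d)}$ of a tensor of any order has its rows indexed by mode $d$. Its singular values form the vector $\sigma^{(d)}(\Xc)$. We call $\Xc_{(d)}\Xc_{(d)}^t$ the mode-$d$ Gram matrix and set $\|\Xc\|_{(d)}=\|\Xc_{(d)}\|_\op$. Likewise, $\|\Xc\|_{(d,e)}$ is the operator norm of the matricization whose rows are indexed by the two modes $d$ and $e$.

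For a tuple of matrices $U=(U_1,\ldots,U_D)$, let $U\cdot\Xc=\Xc\times_1U_1\cdots\times_DU_D$ be the result of applying $U_d$ in each mode $d$. A map on $V$ is \emph{invariant} if it is unchanged by this operation whenever all the $U_d$ are orthogonal.

The function $M$ is symmetric and nonnegative. It is invariant and sublinear in each variable, and $M(\Xc,\Yc)\le\|\Xc\|\|\Yc\|$. Every contraction is a convex combination of orthogonal matrices, so the maximum in (\ref{defM}) can equally be taken over contractions.

\subsection{Spectra}
\begin{defi}
A \emph{spectrum} is an invariant map $\Phi$ from $V$ to a real Hilbert space such that
\[
\langle\Xc,\Yc\rangle\le\langle\Phi(\Xc),\Phi(\Yc)\rangle\qquad\text{for all }\Xc,\Yc\in V.
\]
Its \emph{loss} $L(\Phi)$ is the least $L\in[1,\infty]$ such that
\begin{equation}\label{sandwich}
M(\Xc,\Yc)\le\langle\Phi(\Xc),\Phi(\Yc)\rangle\le L\,M(\Xc,\Yc)
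\end{equation}
for all nonzero $\Xc,\Yc$. Its \emph{size} is $\kappa(\Phi)=\sup_{\|\Xc\|=1}\|\Phi(\Xc)\|$. It is \emph{norm-preserving} if $\|\Phi(\Xc)\|=\|\Xc\|$ for all $\Xc$.
\end{defi}
The first inequality in (\ref{sandwich}) follows from invariance. Taking $\Xc=\Yc$ gives $1\le\kappa(\Phi)^2\le L(\Phi)$. No continuity or measurability is assumed.

\subsubsection{The higher order singular values}
By \cite{CW}, each $\sigma^{(d)}$ is a norm-preserving spectrum, and so is $\sigma=D^{-1/2}(\sigma^{(1)},\ldots,\sigma^{(D)})$. To estimate their losses, let $I_{de}$ be the matrix $I/\sqrt n$ placed in modes $d$ and $e$, and let $w$ be a unit vector. Put
\[
\Xc=I_{12}\otimes I_{34}\otimes\cdots,\qquad \Yc=w\otimes I_{23}\otimes I_{45}\otimes\cdots,
\]
where the tensor in which mode $D$ is unpaired ends with $w$. For orthogonal $U_d$, the number $\langle\Xc,U\cdot\Yc\rangle$ is $n^{-(D-1)/2}w^tWw$, where $W$ is a product of the $U_d$ or their transposes. Hence $M(\Xc,\Yc)=n^{-(D-1)/2}$, although $\sigma^{(2)}(\Xc)=\sigma^{(2)}(\Yc)$. Permuting the modes, we get
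\[
L(\sigma^{(d)})\ge n^{(D-1)/2},\qquad L(\sigma)\ge n^{(D-1)/2}/D .
\]

\subsubsection{The slice singular values}
The Courant--Fischer formula for $\sigma_r^{(d)}$ removes $r-1$ directions from mode $d$. We allow them to be removed from any mode.
\begin{defi}
For $d=1,\ldots,D$ and $r\ge1$, let
\[
s^{(d)}_r(\Xc)=\min\Big\{\|P\cdot\Xc\|_{(d)}\ :\ \sum_{j=1}^D\dim\ker P_j\le r-1\Big\},
\]
where $P=(P_1,\ldots,P_D)$ runs over tuples of orthogonal projections. Let $s^{(d)}(\Xc)=(s^{(d)}_r(\Xc))_{1\le r\le n}$.
\end{defi}
These numbers are invariant, nonincreasing in $r$, and zero for $r>n$. They satisfy $s^{(d)}_r\le\sigma^{(d)}_r$, with equality for $r=1$. A tensor has slice rank less than $r$, in the sense of \cite{ST}, exactly when it is annihilated by some $P$ as above. Thus $s_r^{(d)}(\Xc)$ is also the distance, for $\|\cdot\|_{(d)}$, from $\Xc$ to the tensors of slice rank less than $r$. For matrices, the definition returns the usual singular values.

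\section{Main Results}
\subsection{The main theorems}
Set
\[
S(\Xc,\Yc)=\sum_{d=1}^D\langle s^{(d)}(\Xc),s^{(d)}(\Yc)\rangle .
\]

\begin{theo}\label{upper}
For all $\Xc,\Yc\in V$,
\begin{equation}\label{main}
M(\Xc,\Yc)\le 8D\,S(\Xc,\Yc)\le C_D\,n^{D/2-1}M(\Xc,\Yc).
\end{equation}
In particular, $\sqrt{8D}\,(s^{(1)},\ldots,s^{(D)})$ is a spectrum of size at most $3D$ and loss at most $C_Dn^{D/2-1}$.
\end{theo}

\begin{theo}\label{lower}
Every spectrum $\Phi$ of size at most $\kappa<\infty$ satisfies
\[
L(\Phi)\ge c_D\,\frac{n^{D/2-1}}{(\log 2\kappa)^{(D-2)/4}} .
\]
Every spectrum, whatever its size, satisfies $L(\Phi)\ge c_D\,n^{D/2-1}(\log n)^{-(D-2)/4}$.
\end{theo}

For fixed $D$ and fixed $\kappa\ge3D$, the least loss of a spectrum of size at most $\kappa$ is therefore of exact order $n^{D/2-1}$.

\begin{theo}\label{family}
\leavevmode
\begin{itemize}
\item[(i)] Let $\Phi_1,\ldots,\Phi_p$ be norm-preserving spectra, with $p\le\exp(n^D/200)$. There are unit tensors $\Xc,\Yc$ such that
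\[
\min_{i\le p}\langle\Phi_i(\Xc),\Phi_i(\Yc)\rangle\ge\frac12\qquad\text{and}\qquad M(\Xc,\Yc)\le C_D\,n^{1-D/2}.
\]
\item[(ii)] There are $p\le n^{4D}$ norm-preserving spectra $\Phi_i:V\to\Rb^2$ such that
\[
\min_{i\le p}\langle\Phi_i(\Xc),\Phi_i(\Yc)\rangle\le C_D\,n^{D/2-1}M(\Xc,\Yc)\qquad\text{for all }\Xc,\Yc\in V.
\]
\end{itemize}
\end{theo}

\subsection{Proof of Theorem \ref{upper}}
The bound on the size follows from $\|s^{(d)}(\Xc)\|\le\|\sigma^{(d)}(\Xc)\|=\|\Xc\|$. We prove (\ref{main}), and we may assume that $\Xc$ and $\Yc$ are nonzero.

\subsubsection{The left inequality}
Let $P^{(0)}=(I,\ldots,I)$. For $k\ge1$, choose a minimizing tuple for each of the $2D$ numbers $s^{(d)}_{2^k}(\Xc)$, $s^{(d)}_{2^k}(\Yc)$. Let $P^{(k)}_j$ be the orthogonal projection onto the intersection of the range of $P^{(k-1)}_j$ with the ranges of the $j$th components of these tuples. Put $\Xc^k=P^{(k)}\cdot\Xc$ and $\Yc^k=P^{(k)}\cdot\Yc$. Then, for all $d$ and all $k\ge0$,
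\[
\|\Xc^k\|_{(d)}\le s^{(d)}_{2^k}(\Xc),\qquad \|\Yc^k\|_{(d)}\le s^{(d)}_{2^k}(\Yc).
\]
In particular $\Xc^k=0$ for $2^k>n$. The projection $R_d=P_d^{(k)}-P_d^{(k+1)}$ has rank at most $2D\cdot2^{k+1}$. Changing one mode at a time, we obtain
\[
\langle\Xc^k,\Yc^k\rangle-\langle\Xc^{k+1},\Yc^{k+1}\rangle
=\sum_{d=1}^D\big\langle\Xc^k,(P^{(k+1)}_1,\ldots,P^{(k+1)}_{d-1},R_d,P^{(k)}_{d+1},\ldots,P^{(k)}_D)\cdot\Yc^k\big\rangle .
\]
The $d$th term is the trace of $R_d\,\Yc^k_{(d)}\,W\,(\Xc^k_{(d)})^t$ for some contraction $W$. It is thus at most $\mathrm{rank}(R_d)\|\Xc^k\|_{(d)}\|\Yc^k\|_{(d)}$. Summing over $k$ and using invariance gives
\begin{equation}\label{dyadic}
M(\Xc,\Yc)\le4D\sum_{d=1}^D\ \sum_{k\,:\,2^k\le n}2^k\,s^{(d)}_{2^k}(\Xc)\,s^{(d)}_{2^k}(\Yc)\le 8D\,S(\Xc,\Yc),
\end{equation}
because $\sum_k2^ka_{2^k}\le2\sum_ra_r$ for every nonincreasing sequence $a_r\ge0$.

\subsubsection{The right inequality: first step}
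In the next two lemmas, $\Bc$ is a tensor with modes $0,1,\ldots,m$ of arbitrary sizes, $m\ge2$, and $[m]=\{1,\ldots,m\}$. Bounds on the norms $\|\Bc\|_{(j)}$ do not give dimension-free bounds on the norms $\|\Bc\|_{(0,j)}$. However, $\Bc$ splits into a few pieces, in each of which at most one of the latter norms is large.

\begin{lemm}\label{split}
Assume that $\|\Bc\|_{(j)}\le1$ for all $j\in[m]$. Then $\Bc=\Bc^0+\cdots+\Bc^m$, where
\[
\|\Bc^l\|_{(j)}\le m+1\quad(j\in[m]),\qquad \|\Bc^l\|_{(0,j)}\le m+1\quad(j\in[m]\setminus\{l\}).
\]
\end{lemm}

\begin{proof}
For $l\in[m]$, take the SVD of the matricization of $\Bc$ with rows indexed by modes $0$ and $l$. Let
\[
\Bc^l=\sum_{a\,:\,\lambda_a>1}\lambda_a\,u_a\otimes v_a
\]
be the part with singular values $\lambda_a>1$. It is obtained from $\Bc$ by an orthogonal projection acting on the modes $0,l$, and also by one acting on the remaining modes. Given $j\in[m]$, one of these two projections does not involve mode $j$. Hence $\|\Bc^l\|_{(j)}\le1$.

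We claim that $\|\Bc^l\|_{(0,j)}\le1$ for $j\in[m]\setminus\{l\}$. Merge the modes other than $0,j,l$ into one mode $*$, of size one if $m=2$. View $u_a$ as a matrix indexed by $(0,l)$ and $v_a$ as a matrix indexed by $(j,*)$. The Gram matrices of $\Bc^l$ in modes $l$ and $j$ are
\[
\sum_a\lambda_a^2\,u_a^tu_a\preceq I,\qquad \sum_a\lambda_a^2\,v_av_a^t\preceq I .
\]
Let $x$ and $y$ be matrices of unit Frobenius norm, indexed by $(0,j)$ and $(l,*)$ respectively. Since $\lambda_a\le\lambda_a^2$,
\[
\langle\Bc^l,x\otimes y\rangle=\sum_a\lambda_a\langle u_ay,\,xv_a\rangle
\le\Big(\sum_a\lambda_a^2\|u_ay\|^2\Big)^{1/2}\Big(\sum_a\lambda_a^2\|xv_a\|^2\Big)^{1/2}\le1 .
\]
This proves the claim.

Finally, let $\Bc^0=\Bc-\sum_{l\ge1}\Bc^l$. For $j\in[m]$ we have $\|\Bc^0\|_{(j)}\le m+1$ and
\[
\|\Bc^0\|_{(0,j)}\le\|\Bc-\Bc^j\|_{(0,j)}+\sum_{l\in[m]\setminus\{j\}}\|\Bc^l\|_{(0,j)}\le m.\qedhere
\]
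\end{proof}

\subsubsection{The right inequality: second step}
We now truncate several modes simultaneously. Let $g=(g_a)$ be a standard Gaussian vector indexed by mode $0$.

\begin{lemm}\label{trunc}
Let $J\subset[m]$ and $\tau>0$. Assume that $\|\Bc\|_{(j)}\le1$ for all $j\in[m]$ and $\|\Bc\|_{(0,j)}\le1$ for all $j\in J$. There is a square integrable random tensor $\Fc=\Fc(g)$, with modes $1,\ldots,m$, such that
\[
\|\Fc\|_{(j)}\le\tau\quad(j\in J),\qquad \|\Bc-\Eb(g\otimes\Fc)\|_{(i)}\le 2m/\tau\quad(i\in[m]).
\]
\end{lemm}

\begin{proof}
We first record a fourth moment bound. Let $A_a$ and $C_a$ be matrices with $\sum A_aA_a^t\preceq I$, $\sum A_a^tA_a\preceq I$ and $\sum\|C_a\|^2\le1$. Wick's formula and the Cauchy--Schwarz inequality give
\begin{equation}\label{wick}
\Eb\Big\|\sum_{a,b}g_ag_bA_aC_b\Big\|^2\le\Big\|\sum_aA_aC_a\Big\|^2+2\sum_{a,b}\|A_aC_b\|^2\le3 .
\end{equation}

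Let $\Bc_a$ be the subtensors of $\Bc$ obtained by fixing the index of mode $0$, and let $\Tc=\sum_ag_a\Bc_a$. Then $\Bc=\Eb(g\otimes\Tc)$. For $j\in J$, let $\Gamma_j$ be the mode-$j$ Gram matrix of $\Tc$, and let $Q_j$ be its spectral projection for $(\tau^2,\infty)$. Define $\Fc$ by applying $I-Q_j$ to $\Tc$ in every mode $j\in J$. Then $\|\Fc\|\le\|\Tc\|$, and $\|\Fc\|_{(j)}\le\tau$ for $j\in J$.

Fix $i\in[m]$ and a unit vector $v$, and let $[v]$ denote contraction with $v$ in mode $i$. By Bessel's inequality,
\begin{equation}\label{bessel}
\big\|\big(\Bc-\Eb(g\otimes\Fc)\big)[v]\big\|^2\le\Eb\|(\Tc-\Fc)[v]\|^2 .
\end{equation}
Order $J$ so that $i$ comes last if it belongs to $J$. Then $\Tc-\Fc$ is the sum over $j\in J$ of the tensors $\Tc\times_jQ_j$, each projected further in the modes that precede $j$. None of these modes is $i$, so
\begin{equation}\label{tele}
\|(\Tc-\Fc)[v]\|\le\sum_{j\in J}\|(\Tc\times_jQ_j)[v]\| .
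\end{equation}

If $j\ne i$, the inequality $Q_j\preceq\tau^{-2}\Gamma_j$ bounds the $j$th term by $\tau^{-1}\|\Tc_{(j)}^t(\Tc[v])_{(j)}\|$. We apply (\ref{wick}) with $A_a=(\Bc_a)_{(j)}^t$ and $C_a=(\Bc_a[v])_{(j)}$.

If $j=i$, the inequality $Q_i\Gamma_iQ_i\preceq\tau^{-2}\Gamma_i^2$ bounds it by $\tau^{-1}\|\Gamma_iv\|$. We apply (\ref{wick}) with $A_a=(\Bc_a)_{(i)}$ and $C_a=A_a^tv$.

In both cases the conditions on $A_a$ are exactly $\|\Bc\|_{(j)}\le1$ and $\|\Bc\|_{(0,j)}\le1$, while the condition on $C_a$ follows from $\|\Bc\|_{(i)}\le1$. Each term of (\ref{tele}) therefore has $L^2$ norm at most $\sqrt3/\tau$. We conclude by (\ref{bessel}), taking the supremum over $v$.
\end{proof}

\subsubsection{The right inequality: third step}
Consider tensors of order $2k$, all of whose modes have size $n$, and group the modes in $k$ pairs. Such a tensor is an element of $(\Rb^{n\times n})^{\otimes k}$, where we have the norm
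\[
\pi_k(\Bc)=\inf\Big\{\sum_\alpha\prod_{j=1}^k\|U_{\alpha,j}\|_\op\ :\ \Bc=\sum_\alpha U_{\alpha,1}\otimes\cdots\otimes U_{\alpha,k}\Big\}.
\]
The exceptional mode in the next statement is what makes the induction work.

\begin{prop}\label{key}
If $\|\Bc\|_{(j)}\le1$ for all the $2k$ modes $j$, with at most one exception, then $\pi_k(\Bc)\le K_k\,n^{(k-1)/2}$, where $K_k$ depends only on $k$.
\end{prop}

\begin{proof}
For $k=1$, both mode norms equal $\pi_1(\Bc)$, so $K_1=1$. Let $k\ge2$. Choose a pair, which must contain the exceptional mode if there is one, and merge it into a mode $0$ of size $n^2$. Number the other modes $1,\ldots,m$, with $m=2k-2$. Let $\gamma$ be the maximum of $\pi_k$ on the compact set
\[
\Omega=\{\Bc\ :\ \|\Bc\|_{(j)}\le1\text{ for all }j\in[m]\}.
\]
It is enough to bound $\gamma$.

Split $\Bc\in\Omega$ by Lemma \ref{split}. Apply Lemma \ref{trunc} to $\Bc^l/(m+1)$, with $J=[m]\setminus\{l\}$ and $\tau=4m(m+1)^2$. The resulting tensor $\Fc/\tau$ satisfies the induction hypothesis for every value of $g$. Here $g$ is an $n\times n$ Gaussian matrix, so $\Eb\|g\|_\op\le2\sqrt n$. Hence
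\[
\pi_k\big(\Eb(g\otimes\Fc)\big)\le\Eb\big(\|g\|_\op\,\pi_{k-1}(\Fc)\big)\le2\tau K_{k-1}n^{(k-1)/2}.
\]
The remainder $\Bc^l/(m+1)-\Eb(g\otimes\Fc)$ lies in $(2m/\tau)\Omega$. Summing over $l=0,\ldots,m$, we get
\[
\gamma\le(m+1)^2\Big(2\tau K_{k-1}n^{(k-1)/2}+\frac{2m}{\tau}\gamma\Big)
=2(m+1)^2\tau K_{k-1}n^{(k-1)/2}+\frac\gamma2 .
\]
Thus $K_k=4(m+1)^2\tau K_{k-1}$ is suitable.
\end{proof}

\subsubsection{The right inequality: fourth step}
By symmetry between the modes, it suffices to bound $\langle s^{(1)}(\Xc),s^{(1)}(\Yc)\rangle$. Write $s_r=s^{(1)}_r$ and $r_i=(D+1)(i-1)+1$. Let $q\ge1$ be the largest integer such that $s_{r_q}(\Xc)s_{r_q}(\Yc)>0$. From now on, $[u]$ denotes contraction in mode $1$.

We construct orthonormal vectors $u_1,\ldots,u_q\in\Rb^n$ and orthonormal tensors $\Ac_1,\ldots,\Ac_q$, with modes $2,\ldots,D$, such that
\begin{equation}\label{greedy}
\langle\Xc[u_i],\Ac_i\rangle\ge s_{r_i}(\Xc)\quad(i\le q),\qquad
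\sum_i(\Ac_i)_{(j)}(\Ac_i)_{(j)}^t\preceq2I\quad(2\le j\le D).
\end{equation}
Suppose that the first $i-1$ pairs have been found. For $j\ge2$, let $G_j\preceq2I$ be the sum of the mode-$j$ Gram matrices of $\Ac_1,\ldots,\Ac_{i-1}$, and let $P_j$ be its spectral projection for $[0,1]$. Since $G_j$ has trace $i-1$, we have $\dim\ker P_j\le i-1$. Put $P'=(P_2,\ldots,P_D)$, and let $P_1$ be the orthogonal projection onto
\[
\{u\ :\ \langle u,u_h\rangle=0\text{ and }\langle P'\cdot\Xc[u],\Ac_h\rangle=0\text{ for all }h<i\}.
\]
Then $\sum_{j=1}^D\dim\ker P_j\le(D+1)(i-1)=r_i-1$. By the definition of $s_{r_i}$, the range of $P_1$ contains a unit vector $u_i$ with $\|P'\cdot\Xc[u_i]\|\ge s_{r_i}(\Xc)>0$. Set
\[
\Ac_i=\frac{P'\cdot\Xc[u_i]}{\|P'\cdot\Xc[u_i]\|}.
\]
Orthonormality and the first part of (\ref{greedy}) hold by construction. The mode-$j$ Gram matrix of $\Ac_i$ has trace one and is supported in the range of $P_j$, so it is at most $P_j$. As $G_j+P_j\preceq2I$, the second part of (\ref{greedy}) is preserved.

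\subsubsection{The right inequality: fifth step}
Construct $v_i$ and $\Ac_i'$ from $\Yc$ in the same way. For signs $\varepsilon_1,\ldots,\varepsilon_q$, let
\[
\Zc_\varepsilon=\sum_{i=1}^q\varepsilon_i\,\Xc[u_i]\otimes\Yc[v_i],\qquad
\Bc_\varepsilon=\sum_{i=1}^q\varepsilon_i\,\Ac_i\otimes\Ac_i' .
\]
Pair the two copies of each mode $j=2,\ldots,D$. The matrix $U_1=\sum_i\varepsilon_iu_iv_i^t$ is a contraction. So, for all contractions $U_2,\ldots,U_D$,
\[
\langle\Zc_\varepsilon,U_2\otimes\cdots\otimes U_D\rangle=\langle\Xc,U\cdot\Yc\rangle\le M(\Xc,\Yc).
\]
Since the $\Ac_i'$ are orthonormal, the Gram matrix of $\Bc_\varepsilon$ in the first copy of mode $j$ is the sum in (\ref{greedy}). The same argument applies to the second copy. All mode norms of $\Bc_\varepsilon$ are thus at most $\sqrt2$, and Proposition \ref{key} gives
\[
\langle\Zc_\varepsilon,\Bc_\varepsilon\rangle\le\pi_{D-1}(\Bc_\varepsilon)\,M(\Xc,\Yc)\le\sqrt2\,K_{D-1}\,n^{D/2-1}M(\Xc,\Yc).
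\]
The average of the left-hand side over all signs is
\[
\sum_{i=1}^q\langle\Xc[u_i],\Ac_i\rangle\langle\Yc[v_i],\Ac'_i\rangle
\ge\sum_{i=1}^qs_{r_i}(\Xc)s_{r_i}(\Yc)\ge\frac1{D+1}\sum_{r\ge1}s_r(\Xc)s_r(\Yc),
\]
by monotonicity in $r$. Theorem \ref{upper} is proved.

\subsection{Proof of Theorem \ref{lower}}
The bound given by a spectrum must be large on correlated Gaussian tensors. We show that there are too few invariants of low degree for it to become much smaller on independent ones.

\subsubsection{First step}
Let $\Xc$ and $\Yc$ be independent and uniform on the unit sphere of $V$. We check that
\begin{equation}\label{random}
\Eb\,M(\Xc,\Yc)^2\le C_D\,n^{2-D}.
\end{equation}
The $n\times n$ contractions have a $1/(2D)$-net, for $\|\cdot\|_\op$, with at most $(1+4D)^{n^2}$ elements. Replacing the $D$ matrices of an optimal tuple by net points, one after the other, costs at most $M(\Xc,\Yc)/2$ in total. For each fixed tuple $U$ of contractions, the usual bound on spherical caps gives $\Pb(\langle\Xc,U\cdot\Yc\rangle>t)\le e^{-Nt^2/2}$. Therefore
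\[
\Pb\big(M(\Xc,\Yc)>2t\big)\le\min\big\{1,(1+4D)^{Dn^2}e^{-Nt^2/2}\big\},
\]
and (\ref{random}) follows by integration.

\subsubsection{Second step}
Invariant functions are even. Let $a_j$ be the dimension of the space of invariant homogeneous polynomials of degree $2j$ on $V$. By the first fundamental theorem for the orthogonal group \cite{GW}, the $O(n)$-invariant elements of $(\Rb^n)^{\otimes2j}$ are spanned by the tensors associated with the perfect matchings of $2j$ points. Our space is thus spanned by the complete contractions of $2j$ copies of $\Xc$, with one perfect matching for each mode.

Relabelling the copies does not change the polynomial. Up to relabelling, the first two matchings are determined by the lengths of the cycles in their union, that is, by a partition of $j$. There are at most $2^j$ partitions, and $(2j-1)!!\le j^j$ choices for each further matching. Hence
\begin{equation}\label{count}
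a_0=a_1=1,\qquad a_j\le2^j\,j^{(D-2)j}\quad(j\ge1).
\end{equation}

\subsubsection{Third step}
Let $\Phi$ have size at most $\kappa$ and finite loss $L$. We replace it by a measurable map. Fix $\eta>0$ and a finite $\eta$-net of the unit sphere. For $\Xc\ne0$, write $\hat\Xc=\Xc/\|\Xc\|$, let $\nu(\Xc)$ be the first net point that maximizes $M(\hat\Xc,\cdot)$, and set $f(\Xc)=\Phi(\nu(\Xc))$. The map $f$ is Borel and invariant, takes finitely many values, and satisfies $\|f\|\le\kappa$. The orbit of $\nu(\Xc)$ comes within $\eta$ of $\hat\Xc$, so (\ref{sandwich}) gives
\begin{equation}\label{approx}
\max\{0,\langle\hat\Xc,\hat\Yc\rangle-2\eta\}\le\langle f(\Xc),f(\Yc)\rangle\le L\,\big(M(\hat\Xc,\hat\Yc)+2\eta\big).
\end{equation}

Let $\Gc,\Gc'$ be independent standard Gaussian tensors, and put $\Gc_\rho=\rho\,\Gc+\sqrt{1-\rho^2}\,\Gc'$ for $0<\rho<1$. We use two standard facts about Hermite expansions \cite{Janson}. First, the Wiener chaos of degree $k$ is isomorphic, as a representation of $O(V)$, to the space of homogeneous polynomials of degree $k$. Second, if a square integrable map $h$ has components $h_k$ in these spaces, then
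\begin{equation}\label{mehler}
\Eb\langle h(\Gc),h(\Gc_\rho)\rangle=\sum_{k\ge0}\rho^k\,\Eb\|h_k(\Gc)\|^2 .
\end{equation}
The components of $f$ are invariant. So $f=\sum_\alpha H_\alpha f_\alpha$, where the $f_\alpha$ are vectors and the $H_\alpha$ are orthonormal scalar functions, exactly $a_j$ of which lie in the chaos of degree $2j$. We write $|\alpha|$ for the degree of $H_\alpha$. Note that $\sum_\alpha\|f_\alpha\|^2\le\kappa^2$.

The component of degree one of $\Gc\mapsto\hat\Gc$ is $(\Eb\|\Gc\|/N)\,\Gc$. Its squared $L^2$ norm is $(\Eb\|\Gc\|)^2/N$, which is at least $2/\pi$ by comparison of the $\ell^2$ and $\ell^1$ norms. By (\ref{mehler}), $\Eb\langle\hat\Gc,\hat\Gc_\rho\rangle\ge2\rho/\pi$. If $\eta\le\rho/20$, then (\ref{approx}) and (\ref{mehler}) yield
\begin{equation}\label{stable}
\sum_\alpha\rho^{|\alpha|}\|f_\alpha\|^2\ge\rho/2 .
\end{equation}
On the other hand, by independence and (\ref{approx}),
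\begin{equation}\label{indep}
\sum_\alpha\|f_\alpha\|^4\le\sum_{\alpha,\beta}\langle f_\alpha,f_\beta\rangle^2=\Eb\langle f(\Gc),f(\Gc')\rangle^2
\le L^2\,\Eb\big(M(\hat\Gc,\hat\Gc')+2\eta\big)^2 .
\end{equation}

\subsubsection{Fourth step}
Choose
\[
\ell=\lceil\log_2(4\kappa^2)\rceil,\qquad \rho=(4\ell^{D-2})^{-1/4}.
\]
As $\rho^2\le1/2$, the terms of (\ref{stable}) with $|\alpha|>2\ell$ contribute at most $\rho\,2^{-\ell}\kappa^2\le\rho/4$. By (\ref{count}),
\[
\sum_{|\alpha|\le2\ell}\rho^{2|\alpha|}=\sum_{j=0}^\ell\rho^{4j}a_j\le\sum_{j\ge0}2^{-j}=2 .
\]
The Cauchy--Schwarz inequality now gives $\rho/4\le\sqrt2\,(\sum_\alpha\|f_\alpha\|^4)^{1/2}$. Inserting (\ref{indep}), letting $\eta$ tend to $0$ and using (\ref{random}), we obtain $L\ge c_D\,\rho\,n^{D/2-1}$. This is the first assertion.

For the second one, we may assume that $L(\Phi)\le n^{D/2-1}$. Then $\kappa(\Phi)\le n^{(D-2)/4}$, and the first assertion applies.

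\subsection{Proof of Theorem \ref{family}}
\subsubsection{Part (i)}
Let $\Phi$ be a norm-preserving spectrum. Expanding $\|\Phi(\Xc)-\Phi(\Yc)\|^2$ shows that $\Phi$ is $1$-Lipschitz. Let $\Xc,\Yc$ be independent and uniform on the unit sphere, and let $\mu=\Eb\,\Phi(\Xc)$.

There is no nonzero invariant spherical harmonic of degree $1$, $2$ or $3$, since invariant functions are even and the invariant quadratic forms are the multiples of $\|\Xc\|^2$. On invariant functions of mean zero, the eigenvalues of the positive spherical Laplacian are therefore at least $4(N+2)$. Apply the resulting Poincar\'e inequality to the coordinates of a finite-dimensional orthogonal projection of $\Phi$. The differential of this projection along the sphere has squared Hilbert--Schmidt norm at most $N-1$ almost everywhere. Exhausting the closed span of the image of $\Phi$, which is separable, we get
\[
1-\|\mu\|^2=\Eb\|\Phi(\Xc)-\mu\|^2\le\frac{N-1}{4(N+2)}<\frac14 .
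\]

A $1$-Lipschitz function on the sphere falls more than $t$ below its mean with probability at most $e^{-(N-2)t^2/2}$; see \cite{Ledoux}. We use this twice with $t=1/8$. The first function is $\Xc\mapsto\langle\Phi(\Xc),\mu\rangle$, whose mean exceeds $3/4$. The second is $\Yc\mapsto\langle\Phi(\Xc),\Phi(\Yc)\rangle$ for fixed $\Xc$, whose mean is $\langle\Phi(\Xc),\mu\rangle$. Thus
\[
\Pb\big(\langle\Phi(\Xc),\Phi(\Yc)\rangle<1/2\big)\le2e^{-(N-2)/128}.
\]
If $N\ge600$ and $p\le e^{N/200}$, the probability that this happens for at least one $\Phi_i$ is less than $1/2$. By (\ref{random}) and Markov's inequality, $M(\Xc,\Yc)\le C_Dn^{1-D/2}$ with probability at least $1/2$. A suitable pair therefore exists. If $N<600$, take $\Xc=\Yc$ and increase $C_D$.

\subsubsection{Part (ii)}
Let $E$ be a nonempty invariant subset of the unit sphere, and let $\theta_E(\Yc)$ be the angular distance from $\hat\Yc$ to $E$. Put $\Phi_E(0)=0$ and
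\[
\Phi_E(\Yc)=\|\Yc\|\,\big(\cos\theta_E(\Yc),\ \sin\theta_E(\Yc)\big).
\]
This is a norm-preserving spectrum, because $|\theta_E(\Xc)-\theta_E(\Yc)|$ is at most the angle between $\Xc$ and $\Yc$. For $\Xc\in E$,
\begin{equation}\label{class}
\langle\Phi_E(\Xc),\Phi_E(\Yc)\rangle=\sup_{\Xc'\in E}M(\Xc',\Yc).
\end{equation}

For a unit tensor $\Xc$, a mode $d$ and an integer $0\le k\le\log_2n$, define
\[
e_{d,k}(\Xc)=\big\lfloor-\log_2\max\{s^{(d)}_{2^k}(\Xc),\,n^{-3/2}\}\big\rfloor .
\]
For each $d$, this is a nondecreasing sequence of at most $1+\log_2n$ integers between $0$ and $\frac32\log_2n$. There are at most $2n^{5/2}\le n^4$ such sequences. The array $(e_{d,k})$ thus partitions the sphere into at most $n^{4D}$ invariant classes $E$, and we take the corresponding spectra $\Phi_E$.

If $\Xc$ and $\Xc'$ lie in the same class, then $s^{(d)}_{2^k}(\Xc')\le2s^{(d)}_{2^k}(\Xc)+2n^{-3/2}$. By (\ref{dyadic}),
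\[
M(\Xc',\Yc)\le16D\,S(\Xc,\Yc)+16D\,n^{-1/2}\sum_{d=1}^Ds^{(d)}_1(\Yc)\le32D\,S(\Xc,\Yc),
\]
where we used $s_1^{(d)}(\Xc)=\|\Xc\|_{(d)}\ge n^{-1/2}$. Together with (\ref{class}), Theorem \ref{upper} and homogeneity, this proves (ii).

\subsection{Final remarks}
The exponent $n^D$ in Theorem \ref{family}(i) is optimal up to a factor of order $\log n$. Indeed, for unit tensors the mean of $\langle\Xc,U\cdot\Yc\rangle^2$ over orthogonal tuples is $1/N$, so $M(\Xc,\Yc)\ge N^{-1/2}$. Let $E$ run over the orbits of the points of an $\eta$-net of the sphere, with $\eta=N^{-1/2}/2$. This gives at most $(6\sqrt N)^N$ spectra $\Phi_E$. They are $1$-Lipschitz, so by (\ref{class}) the best of their bounds is at most $M(\Xc,\Yc)+2\eta\le2M(\Xc,\Yc)$.

Two questions are not settled here. We do not know whether the logarithm in Theorem \ref{lower} is needed for spectra of unbounded size. Nor do we know whether a single norm-preserving spectrum can have loss $O(n^{D/2-1})$: the spectrum of Theorem \ref{upper} preserves the norm only up to a factor $3D$, and Theorem \ref{family}(ii) uses polynomially many spectra.

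\begin{thebibliography}{99}
\bibitem{BDMQV} B. Blum-Smith, H. Derksen, D. G. Mixon, Y. Qaddura and B. Vose, \emph{Estimating the Euclidean distortion of an orbit space}, arXiv:2506.04425.
\bibitem{CIMP} J. Cahill, J. W. Iverson, D. G. Mixon and D. Packer, \emph{Group-invariant max filtering}, arXiv:2205.14039.
\bibitem{CW} S. Chr\'etien and T. Wei, \emph{Von Neumann's inequality for tensors}, arXiv preprint, February 2015.
\bibitem{DDV} L. De Lathauwer, B. De Moor and J. Vandewalle, \emph{A multilinear singular value decomposition}, SIAM J. Matrix Anal. Appl. \textbf{21} (2000), 1253--1278.
\bibitem{Derksen} H. Derksen, \emph{A general theory of singular values with applications to signal denoising}, arXiv:1705.10881.
\bibitem{GW} R. Goodman and N. R. Wallach, \emph{Symmetry, representations, and invariants}, Springer, 2009.
\bibitem{HM} U. Haagerup and M. Musat, \emph{On the best constants in noncommutative Khintchine-type inequalities}, J. Funct. Anal. \textbf{250} (2007), 588--624.
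\bibitem{Hu} S. Hu, \emph{Relations of the nuclear norm of a tensor and its matrix flattenings}, Linear Algebra Appl. \textbf{478} (2015), 188--199.
\bibitem{Janson} S. Janson, \emph{Gaussian Hilbert spaces}, Cambridge University Press, 1997.
\bibitem{KN} S. Khot and A. Naor, \emph{Nonembeddability theorems via Fourier analysis}, Math. Ann. \textbf{334} (2006), 821--852.
\bibitem{KMW} D. Kunisky, C. Moore and A. S. Wein, \emph{Tensor cumulants for statistical inference on invariant distributions}, arXiv:2404.18735.
\bibitem{Ledoux} M. Ledoux, \emph{The concentration of measure phenomenon}, American Mathematical Society, 2001.
\bibitem{Lim} L.-H. Lim, \emph{Singular values and eigenvalues of tensors: a variational approach}, arXiv:math/0607648.
\bibitem{LKH} T.-C. Lin, I. H. Kim and M.-H. Hsieh, \emph{A new operator extension of strong subadditivity of quantum entropy}, arXiv:2211.13372.
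\bibitem{MQ} D. G. Mixon and Y. Qaddura, \emph{Injectivity, stability, and positive definiteness of max filtering}, arXiv:2212.11156.
\bibitem{vN} J. von Neumann, \emph{Some matrix-inequalities and metrization of matric-space}, Tomsk Univ. Rev. \textbf{1} (1937), 286--300.
\bibitem{Ribot} A. Ribot, \emph{Unifying singular value decompositions of tensors via aligned orthogonality}, arXiv:2608.03202.
\bibitem{ST} W. Sawin and T. Tao, \emph{Notes on the ``slice rank'' of tensors}, blog post, 2016.
\bibitem{WDFS} M. Wang, K. Dao Duc, J. Fischer and Y. S. Song, \emph{Operator norm inequalities between tensor unfoldings on the partition lattice}, Linear Algebra Appl. \textbf{520} (2017), 44--66.
\end{thebibliography}

\end{document}
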